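\documentclass[10pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm,enumerate}

\newcommand{\prefix}{\sqsubseteq}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Km}{\mathit{Km}}
\newcommand{\KM}{\mathit{KM}}
\newcommand{\Sn}{S[0..n-1]}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Play}{\mathrm{Play}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\title{{\bf Monotone Programs Nearly Suffice\\ for Partial Randomness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For computable $s\in(0,1)$, a binary sequence is strongly $s$-random
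if no constructive $s$-supergale succeeds on it. We show that
monotone complexity $\Km$ does not characterize this notion, and that
it misses by a term of order exactly $\log\log n$. There is a
sequence whose $n$-bit prefix has $\Km\geq sn-1$ for every $n$, and on
which a constructive $s$-gale infinitely often has capital at least
$(\log n)^{1-s-o(1)}$. Conversely, if a constructive $s$-supergale
infinitely often has capital at least $(\log n)^{24}$ on a sequence,
then $\Km-sn$ is unbounded below along that sequence.
\end{abstract}

\section{Introduction}
Betting and compression lead to the same notion of randomness. By
the theorem of Levin \cite{Levin} and Schnorr \cite{Schnorr}, no
constructive supermartingale succeeds on a sequence if and only if its
$n$-bit prefixes have monotone complexity $n-O(1)$. They also lead to
the same notion of dimension. Lutz \cite{Lutz} defined constructive
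dimension by means of $s$-supergales. Hitchcock \cite{Hitchcock} and
Fenner \cite{Fenner} showed that gales can replace supergales, and
Mayordomo \cite{Mayordomo} showed that program lengths can replace
both. Each of these conversions gives up a little in the exponent $s$.
Hitchcock ends his paper by asking whether this loss is needed in
passing from supergales to gales. We study the same question for the
next step, from gales to programs.

At a fixed exponent $s$, supergales define strong $s$-randomness.
Calude, Staiger, and Terwijn \cite{CST} characterized this notion by
a priori complexity $\KM$, and Reimann \cite{Reimann} proved an
effective Frostman lemma for it. Reimann and Stephan \cite{RS} showed
that prefix-free complexity gives a strictly weaker notion. Monotone
complexity $\Km$ lies between these two complexities and is difficult
to tell apart from $\KM$. G\'acs \cite{Gacs} proved that $\Km-\KM$ is
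unbounded, and Day \cite{Day} proved that it is at least
$(1-o(1))\log\log|x|$ for infinitely many strings $x$. These results
concern individual strings. They leave open whether $\Km$
characterizes strong $s$-randomness, because a string with no short
program may still have a prefix that has one. In the other direction,
comparison with prefix-free complexity shows that a margin of
$(1+\epsilon)\log n$ bits is enough \cite{HHSY}.

We determine the order of the margin that is needed. Let $s\in(0,1)$
be computable.
\begin{enumerate}
\item There is a sequence $S$ with $\Km(\Sn)\geq sn-1$ for all $n$ on
which a constructive $s$-gale infinitely often has capital at least
$(\log n)^{1-s-o(1)}$ (Theorem \ref{th:lower}). Thus the analogue of
the Levin--Schnorr theorem fails at exponent $s$, both for gales and
for supergales.
\item If a constructive $s$-supergale infinitely often has capital at
least $(\log n)^{24}$ on $S$, then $\Km(\Sn)-sn$ is unbounded below
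(Corollary \ref{co:gales}).
\end{enumerate}
The second statement reduces the known margin from $O(\log n)$ to
$O(\log\log n)$ bits, and the first shows that this order is optimal.
The second follows from a coding theorem for an arbitrary computable
integer-valued bound $f$: if $f(x)$ is large and $\KM(x)\leq
f(x)-22\log\log f(x)$, then $\Km(y)\leq f(y)+O(1)$ for some prefix $y$
of $x$ with $f(y)\geq f(x)/2$ (Theorem \ref{th:upper}). No bound on
$\Km(x)$ itself is claimed.

The proof of the first statement adapts the G\'acs--Day game, of which
there is an exposition in \cite{SUV}. Reserved intervals and the
progression from fine to coarse scales are G\'acs's ideas, and
simultaneous play in many subtrees is Day's. We add a global count of
reservations, which lets us control all prefixes of the winning string
and half of its infinite extensions. The second statement rests on a
new online allocation algorithm. Its dyadic grouping of labels is in
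the spirit of the logarithmic method of Bentley and Saxe \cite{BS}.

\section{Preliminaries}
Logarithms are in base 2. The empty string is $\lambda$, and $x\prefix
y$ means that $x$ is a prefix of $y$. Two strings are comparable if
one is a prefix of the other. We write $\C$ for the set of infinite
binary sequences, $\Sn$ for the first $n$ bits of $S\in\C$, $[x]$ for
the cylinder of sequences that extend $x$, and $\mu$ for the uniform
measure on $\C$. Constructive means lower semicomputable, and c.e.\
means computably enumerable.

We use two standard facts. By the Lebesgue density theorem, if
$\mu(X\cap[x])>0$, then $X$ has relative measure arbitrarily close to 1
in cylinders $[\sigma]\subseteq[x]$. By the Kraft--Chaitin theorem,
from an enumeration of lengths $l_0,l_1,\ldots$ with $\sum_i
2^{-l_i}\leq1$ we can compute, online, pairwise incomparable strings of
these lengths.

\section{Partial Randomness}
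We recall the notions to be compared; see \cite{Lutz,SUV} for
background.

\begin{definition}
An {\em $s$-supergale} is a function $d:\{0,1\}^*\to[0,\infty)$ with
$2^sd(w)\geq d(w0)+d(w1)$ for all $w$. It is an {\em $s$-gale} if
equality always holds. It {\em succeeds} on $S$ if $d(\Sn)$ is
unbounded. For computable $s$, a sequence is {\em strongly $s$-random}
if no constructive $s$-supergale succeeds on it.
\end{definition}

A semimeasure is a 0-supergale whose value at $\lambda$ is at most 1.
There is a constructive semimeasure $\M$ that dominates every other up
to a constant factor \cite{ZL}, and the {\em a priori complexity} of $x$
is $\KM(x)=-\log\M(x)$. For computable $s$, the function
$2^{s|w|}\M(w)$ is a constructive $s$-supergale, and every constructive
$s$-supergale $d$ satisfies
\begin{equation}\label{eq:KM}
\KM(w)\leq s|w|-\log d(w)+O(1).
\end{equation}
Hence $S$ is strongly $s$-random if and only if $\KM(\Sn)\geq
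sn-O(1)$. This agrees with the definition by tests in \cite{CST}.

\begin{definition}
A {\em monotone machine} is a c.e.\ set $F$ of pairs of strings such
that, whenever $(p,x),(p',x')\in F$ and $p,p'$ are comparable, $x,x'$
are comparable. We let $\Km_F(x)$ be the least $|p|$ such that
$(p,y)\in F$ for some $y$ with $x\prefix y$. The {\em monotone
complexity} $\Km$ is $\Km_F$ for a fixed machine $F$ that minimizes
this function up to an additive constant.
\end{definition}

Up to additive constants, $\KM\leq\Km$ and $\Km$ is at most the
prefix-free complexity.

\section{The Weakness of Monotone Programs}

\begin{theorem}\label{th:lower}
Let $s\in(0,1)$ be computable. There are a sequence $S$ and a
constructive $s$-gale $d$ such that $\Km(\Sn)\geq sn-1$ for all $n$
and, for every $a<1-s$,
$$d(\Sn)\geq(\log n)^a\quad\text{for infinitely many $n$.}$$
In particular, $S$ is not strongly $s$-random.
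\end{theorem}

Fix $s$ and an enumeration of the machine $F$ that defines $\Km$.

\begin{notation}
At any stage, $\Pi(x)$ is the union of the cylinders $[p]$ over the
pairs $(p,y)$ enumerated so far with $x\prefix y$. These sets grow with
time, $\Pi(y)\subseteq\Pi(x)$ when $x\prefix y$, and incomparable
strings have disjoint sets. Let
$$U=\{u\mid \Km(u)<s|u|-1\},$$
and let $\PP$ be the closed set of sequences with no prefix in $U$. We
enumerate $u$ into $U$ only after a witnessing pair has appeared, so
that $\Pi(u)$ then contains a cylinder of measure greater than
$2\cdot2^{-s|u|}$. Summing over the minimal elements of $U$ gives
$\mu(\PP)\geq1/2$. A string $x$ is {\em blocked} once the cylinders of
the strings enumerated into $U$ cover more than half of $[x]$.
\end{notation}

For each string $\sigma$ and integer $J\geq|\sigma|+8$ we describe an
effective strategy that makes deposits on extensions of $\sigma$. We
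write $\nu(u)$ for the sum of its deposits on $u$ and on extensions of
$u$. Fix an integer $c\geq2/(1-s)$ and put
$$K=2^J,\quad I=cJ,\quad R=8K2^I,\quad
\Gamma=\lceil(I+J+3)/s\rceil,\quad \rho_n=2^{-\lceil s(n+J)\rceil},$$
$$\Lambda_0=0,\qquad \Lambda_i=\Gamma+R\Lambda_{i-1}.$$
The ceilings are computable, whether $s$ is rational or irrational.

The strategy builds a finite tree. Each node $v$ has a {\em stem}
$v^-$, a {\em tip} $v^+$ obtained from the stem by appending zeros, and
a {\em quota} $\rho(v)$. The root has stem and tip $\sigma$ and quota
$64/K$. Every other node has quota $\rho_{|v^+|}$. The {\em slots} of
$v$ are the strings $v^+z$ with $|z|=I$. Put
$\alpha(v)=2^{-I}\rho(v)$.
\begin{itemize}
\item A node $v$ is {\em full} if $\nu\geq\alpha(v)$ at each of its
slots.
\item A nonroot node $v$ is {\em reserved} if some cylinder of measure
$\rho(v)$ meets $\Pi(v^-)$ and meets no $\Pi(x)$ with $x$ incomparable
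to $v^-$. This is decidable at each stage. A reserved node may later
cease to be reserved.
\end{itemize}

To {\em extend} a nonfull node $v$ at length $n$, choose a slot $v^+z$
with $\nu(v^+z)<\alpha(v)$ and a string $r$ of length $J+2$ not yet used
with this slot. Let $w=v^+zr$ and $2^m=\alpha(v)/(4\rho_n)$. Create
$2^m$ children of $v$, with stems $wy$ for $|y|=m$ and tips of length
$n$. Deposit $\rho_n/K$ on each new tip. These children form a {\em
batch} with {\em base} $w$. No other deposits are ever made.

The procedure $\Play(i,W,n)$ is called on a set $W$ of new nodes with
tips of length $n$. These nodes are said to have {\em level} $i$. If
$i=0$, it returns at once. Otherwise it repeats the following steps
for $j=1,2,\ldots$.
\begin{enumerate}
\item Wait until the tip of every full node in $W$ is blocked.
\item Call a node of $W$ {\em active} if it is neither full nor
reserved. If at most half of the nodes of $W$ are active, return.
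\item Extend each active node at length
$n_j=n+\Gamma+(R-j)\Lambda_{i-1}$. Run $\Play(i-1,W',n_j)$ on the
union $W'$ of the new batches.
\end{enumerate}
The main loop runs until the root is full. In its $j$th round it
extends the root at length $n_j=|\sigma|+\Gamma+(R-j)\Lambda_{3K}$ and
runs $\Play(3K,W,n_j)$ on the new batch $W$.

\begin{lemma}\label{le:legal}
The strategy is well defined and has the following properties.
\begin{enumerate}[(a)]
\item If $w$ is the base of a batch of $v$, then
$\nu(w)\leq\alpha(v)\leq2^{-s|w|}/K$.
\item Each slot of $v$ has $\nu\leq2\alpha(v)$, and
$\nu(v^-)\leq3\rho(v)$. The deposits total at most $128/K$.
\item Calls of $\Play$ return in order of nonincreasing $n$. All tips
have length $2^{O(JK)}$, where the constant depends only on $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Creating a batch of $v$ deposits $\alpha(v)/(4K)$, so each slot is used
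at most $4K$ times. Hence there are enough strings $r$, and a node is
extended at most $R/2$ times. Step 3 extends more than half of $W$, so
it is performed only with $j\leq R$. The same bound holds in the main
loop. Thus $v$ is extended only at lengths $n\geq|v^+|+\Gamma$, and the
choice of $\Gamma$ gives $n\geq|w|$ and $m\geq0$.

We have $|w|=|v^+|+I+J+2$ and $(1-s)I\geq2J$. If $v$ is not the root,
then $2^{s|w|}\alpha(v)\leq2^{2s-(1-s)I}\leq1/K$. If $v$ is the root,
then
$$K2^{s|w|}\alpha(v)=64\cdot2^{s(|\sigma|+J+2)-(1-s)I}
\leq2^{|\sigma|+8-J}\leq1.$$
This proves the second inequality in (a). It also gives
$2^m\leq2^{s(n-|w|)}$, so the new stems have length at most $n$.

The remaining bounds on $\nu$ follow by induction from level 0 upward.
If each child $u$ of $v$ has $\nu(u^-)\leq3\rho(u)$, then each base has
$\nu\leq\alpha(v)$. A slot is chosen only when it holds less than
$\alpha(v)$ and the calls on its earlier batches have returned, so it
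never holds more than $2\alpha(v)$. The slots together hold at most
$2\rho(v)$. The deposit on $v^+$ itself is $\rho(v)/K$, or zero if $v$
is the root.

Finally, $\Play(i,W,n)$ and its subcalls use only lengths in
$[n,n+\Lambda_i]$, and $n_{j+1}+\Lambda_{i-1}=n_j$. This gives the order
in (c). All tips have length at most $|\sigma|+\Gamma R^{3K+1}$.
\end{proof}

\begin{lemma}\label{le:win}
If $\mu([\sigma]\setminus\PP)\leq\mu([\sigma])/32$, then the strategy
eventually waits forever in step 1.
\end{lemma}

\begin{proof}
Otherwise it ends with a full root. In this proof $\nu$ has its final
value. Let $Q$ be the total quota of the nonroot nodes. The quota of
each such node is $K$ times its deposit, so $Q\geq64$.

Let $Q_i$ be the total quota at level $i$. For $1\leq i\leq3K$, every
node of level 0 descends from one of level $i$, so $Q_0/K\leq3Q_i$ by
Lemma \ref{le:legal}(b). Summing over $i$ gives $Q_0\leq Q/2$. Call a
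nonroot node of positive level {\em settled} if it is not active when
its call returns. The settled nodes have total quota at least $Q/4$.
We set aside three kinds of nonroot nodes $v$.
\begin{itemize}
\item $v$ is {\em late} if it belongs to, or descends from, the last
batch of a nonroot node. By Lemma \ref{le:legal}(a), these nodes have
total quota at most $K2^{-I}Q\leq Q/16$.
\item $v$ is {\em lost} if $v^+$ extends a slot of the root that has a
prefix in $U$. At most $2^I/32$ slots of the root have such a prefix.
By Lemma \ref{le:legal}(b), these nodes have total quota at most
$4\leq Q/16$.
\item $v$ is {\em costly} if $v^+$ has a prefix $u$ with
$\mu(\Pi(u))\geq K\nu(u)/6$ at the end. The minimal such strings $u$
have disjoint sets $\Pi(u)$, so these nodes have total quota at most 6.
\end{itemize}

\smallskip\noindent{\em Claim 1. A settled node $v$ that is not late,
lost, or costly is reserved when its call returns.}

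Suppose not. Then $v$ is full and $v^+$ is blocked at that moment.
Consider the part of $U$ enumerated by then. There are three cases.

First suppose that some $u\in U$ satisfies $t^-\prefix u$ and
$|u|\leq|t^+|+J$, where $t$ is $v$ or a nonroot ancestor of $v$. Then
$\Pi(t^-)$ contains a cylinder of measure $\rho(t)$, so $t$ is reserved
from that moment on. Hence $t\neq v$, and $t$ is never extended again.
This makes $v$ late.

Next suppose that the first case fails and that $v^+$ has a prefix
$u\in U$. Since $v$ is not lost, $|u|>|\sigma|+I$. Let $t$ be the last
node on the path from the root to $v$ whose stem is a prefix of $u$.
Then $t\neq v$ and $|u|>|t^+|+J$. Let $w$ be the base of the batch of
$t$ that leads to $v$. We check that
\begin{equation}\label{eq:sparse}
\nu(u)\leq(2/K)\,2^{-s|u|}.
\end{equation}
If $|u|=|t^+|+j$ with $J<j\leq I$, then $t$ is not the root, and
$$\nu(u)\leq2^{1-j}\rho(t)\leq2\cdot2^{-s|u|}2^{-(1-s)j-sJ},$$
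which gives \eqref{eq:sparse}. If $u$ lies between the slot and $w$,
then $\nu(u)\leq2\alpha(t)$. If $u$ extends $w$ by $j$ bits, then $u$
is a prefix of a stem in the batch, so $\nu(u)\leq2^{-j}\alpha(t)$. In
both situations \eqref{eq:sparse} follows from Lemma
\ref{le:legal}(a). Since $\mu(\Pi(u))\geq2^{-s|u|}$, the node $v$ is
costly.

In the remaining case, the minimal elements $u$ of $U$ that are
comparable with $v^+$ extend it by more than $J$ bits, and they cover
more than half of $[v^+]$. With $n=|v^+|$,
$$\mu(\Pi(v^+))\geq\sum_u2^{-s|u|}\geq2^{(1-s)(n+J)}2^{-n-1}
\geq\frac K2\rho(v)\geq\frac K6\nu(v^+).$$
Again $v$ is costly. This proves Claim 1.

\smallskip\noindent{\em Claim 2. The nodes that are not late and are
reserved when their calls return have total quota at most 1.}

For each such node $v$ choose a cylinder $Z(v)$ that witnesses the
reservation at the moment of return. It suffices to show that these
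cylinders are disjoint. Suppose that $Z(v)$ meets $Z(t)$, where $v\neq
t$ and the call of $v$ returns no later than that of $t$. By Lemma
\ref{le:legal}(c), $\rho(v)\leq\rho(t)$, so $Z(v)\subseteq Z(t)$.
Therefore $Z(t)$ meets $\Pi(v^-)$ from the first of the two returns
onward. It follows that $v^-$ and $t^-$ are comparable. Stems are
comparable only along branches of the tree, and the call of an ancestor
returns later, so $t$ is an ancestor of $v$.

Between the two returns, $Z(t)$ meets $\Pi(t^-)\supseteq\Pi(v^-)$. In
this period it meets no $\Pi(x)$ with $x$ incomparable to $t^-$, since
it meets none at the second return. Thus $t$ is reserved throughout and
receives no further batch. Then $v$ is late, a contradiction.

\smallskip
The two claims give $Q/4\leq Q/16+Q/16+6+1$. Hence $Q\leq56$, contrary
to $Q\geq64$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
For a string $x$, the function
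$d_x(w)=2^{s|w|}\mu([w]\cap[x])/\mu([x])$ is a computable $s$-gale with
$d_x(w)=2^{s|w|}$ for $w\prefix x$. Run the strategies for all pairs
$(\sigma,J)$ in parallel. Whenever one of them deposits an amount
$\delta$ on $x$, add $4^{-|\sigma|}J^{-2}2^J\delta\,d_x$ to $d$. By
Lemma \ref{le:legal}(b), $d(\lambda)<\infty$, so $d$ is a constructive
$s$-gale.

Suppose that $\mu([x]\cap\PP)>0$, and let $0<a<1-s$. By the density
theorem, some extension $\sigma$ of $x$ satisfies the hypothesis of
Lemma \ref{le:win}. For each $J\geq|\sigma|+8$ that lemma provides a
full node whose tip $x'$ is never blocked. Then $x'$ properly extends
$x$ and $\mu([x']\cap\PP)>0$. Also $\nu(x')\geq\rho_{|x'|}$, so
$$d(x')\geq4^{-|\sigma|}J^{-2}2^{(1-s)J-1}.$$
As $\log|x'|=O(J2^J)$, we have $d(x')\geq(\log|x'|)^a$ when $J$ is
large.

Start from $x=\lambda$ and repeat this step with values of $a$
increasing to $1-s$. The strings obtained converge to a sequence $S$,
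which lies in $\PP$ because $\PP$ is closed.
\end{proof}

\section{Packing a Tree}
This section contains the allocation algorithm behind the converse.
Its notation is independent of the previous section. Throughout, $k$ is
an integer larger than a suitable absolute constant, and
$$N=2^{4^k},\quad b=2^{4k^2},\quad \eps=k^{-7},\quad \theta=k^{14},
\quad q=5k,\quad \Delta=(2q+2)\theta.$$
All algorithms are uniform in $k$.

For $1\leq h\leq2^k$, the {\em tree of height $h$} consists of the
sequences of at most $h$ natural numbers. The empty sequence is the
root, and the other nodes are {\em proper}. A node of length $j$ has
{\em depth} $j$ and {\em height} $h+1-j$. A proper node $v$ of height
$i$ has {\em size} $\rho(v)=b^i$. We write $u\leq v$, and say that $u$
is {\em under} $v$ or that $v$ is {\em over} $u$, if $u$ is $v$ or a
descendant of $v$. Items arrive one at a time at nodes of the tree. The
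number that have arrived under $v$ is $m(v)$, and the total number is
$m$.

Memory comes in {\em pages} of $b^h$ cells. A {\em block} of size $b^i$
is an interval of $b^i$ cells in a page, starting at a multiple of
$b^i$. A node is {\em dead} if some node over it has been assigned a
block, and {\em live} otherwise.

\begin{definition}
A {\em packer} of height $h$ is an online algorithm of the following
kind. In each turn an item arrives at a live node. The packer may open
finitely many pages. It must store the item in an empty cell of an open
page. It may assign finitely many blocks of open pages to proper nodes,
a block for $v$ having size $\rho(v)$. All actions are permanent. Every
item in a block of $v$ must have arrived under $v$, and blocks of
incomparable nodes must be disjoint.

For an integer $T$, it is a {\em $(T,\omega,D)$-packer} if the following
hold after each of the first $N$ turns.
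\begin{enumerate}[(P1)]
\item Every live proper node $v$ has $m(v)<T\rho(v)$.
\item For every proper $v$, the union of the blocks of the nodes under
$v$ has at most $\omega m(v)$ empty cells.
\item The open pages have at most $\omega m+Db^h$ empty cells.
\end{enumerate}
\end{definition}

Items arrive only at live nodes, so (P1) implies $m(v)\leq T\rho(v)$ for
all proper $v$. Our goal is a packer whose threshold $T$ is
polylogarithmic in its height.

\begin{theorem}\label{th:packer}
There is a $(k^{17},\eps,2^{3k^2})$-packer of height $2^k$.
\end{theorem}

We alternate two operations. One doubles the height and triples
$\omega$, and the other restores $\omega$. Both divide the items among
many copies of a given packer. A node could then receive almost
$T\rho(v)$ items in each copy and remain live. The first lemma prevents
this at an additive cost in $T$.

Suppose that every proper node $v$ has a {\em clock}
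$g(v)\in\{0,\ldots,2^q-1\}$ that never decreases, and that $g(u)\geq
g(v)$ whenever $u\leq v$. An item arriving at a proper node is labeled
with the current clock value of that node. Items at the root are
ignored.

\begin{lemma}\label{le:guard}
There is an online algorithm, the {\em guard}, that selects proper nodes
so that the following hold after each turn.
\begin{enumerate}[(a)]
\item The selected nodes under any proper $v$ have total size at most
$\eps m(v)/4$.
\item Let $T+2q\theta\leq k^3\theta$. Suppose that for every proper $v$,
at most $T\rho(v)$ items under $v$ have any one label and, just before
each arrival, fewer than $\theta\rho(v)$ items under $v$ have labels
greater than $g(v)$. Then $m(v)\leq(T+2q\theta)\rho(v)$ for every proper
$v$ that is not under a selected node.
\end{enumerate}
\end{lemma}

\begin{proof}
The {\em rank} $r(v)\in\{0,\ldots,k\}$ of a proper node is the exponent
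of the largest power of 2 dividing its height. Let
$\delta=k^{-3}/(k+1)$ and $t_r=(k+1-r)\delta$.

The guard runs a separate procedure for each dyadic interval $H$ of at
least two labels. Let $H_0$ and $H_1$ be the lower and upper halves of
$H$. Let $a(v)$ be the number of items under $v$ with labels in $H_0$.
This number is final once $g(v)\geq\min H_1$. The procedure keeps
counters $n(v)$, initially zero, and a set of {\em sealed} nodes,
initially empty.

When an item with a label in $H_1$ arrives, consider the unsealed proper
nodes $v$ over it with $g(v)\in H_1$. They are consecutive nodes of a
path. If one of them satisfies $n(v)+1>t_{r(v)}a(v)$, the item {\em
triggers} the highest such $v$. In that case, select the maximal nodes
among the unsealed $u\leq v$ with $a(u)\geq\theta\rho(u)$, and then seal
all nodes under $v$. Finally, {\em count} the item, by incrementing
$n(\cdot)$, at each considered node that is still unsealed.

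Thus $n(v)\leq t_{r(v)}a(v)$ always holds, and every sealed $u$ with
$a(u)\geq\theta\rho(u)$ is under a selected node. The nodes selected in
one trigger are pairwise incomparable, so those under any node $v$ have
total size at most $a(v)/\theta$.

(a) Suppose that a node $v$ of height $i$ and rank $r$ is triggered. The
items counted at $v$, together with the triggering item, number more
than $t_ra(v)$. The nodes under $v$ of height $i-2^r$, if there are any,
have rank greater than $r$. Hence at most $(t_r-\delta)a(v)$ of these
items were counted at height $i-2^r$. Charge the others to $v$. There
are more than $\delta a(v)$ of them.

For a given item, the heights at which it is counted or causes a trigger
form an interval. Let $e$ be its least element. A trigger can occur
only at height $e$. If the item is charged to a node of height $i$ and
rank $r$, it follows that $e\in[i-2^r,i]$. For fixed $r$ these intervals
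are disjoint, since $i$ is an odd multiple of $2^r$. So the item is
charged at most $k+1$ times by this procedure.

Now fix any proper $v$. The triggers under $v$ select nodes of total
size at most $(k+1)/(\delta\theta)$ times the number of items under $v$
with labels in $H_1$. Of the triggers strictly over $v$, only the first
can select nodes under $v$, and their total size is at most
$a(v)/\theta$. Each label lies in $q$ of the intervals $H$. The total
over all procedures is therefore at most
$$\frac q\theta\Big(\frac{k+1}\delta+1\Big)m(v)\leq6k^{-8}m(v)
\leq\frac\eps4\,m(v).$$

(b) Suppose that $v$ is under no selected node. Let $m_H$ be the number
of items under $v$ with labels in $H$. We show by induction that
$m_H\leq(T+2j\theta)\rho(v)$ when $|H|=2^j$. The case $j=0$ is a
hypothesis. If $m_{H_0}<\theta\rho(v)$, the inductive step is immediate.
Otherwise $v$ is unsealed in the procedure for $H$. An item under $v$
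with a label in $H_1$ was then either counted at $v$, or arrived while
$g(v)<\min H_1$. There are at most
$t_0m_{H_0}=k^{-3}m_{H_0}\leq\theta\rho(v)$ items of the first kind.
There are at most $\theta\rho(v)$ of the second kind, by the hypothesis
applied just before the last of them arrived. Hence $m_H\leq
m_{H_0}+2\theta\rho(v)$.
\end{proof}

When a packer uses the guard, it gives each selected node a new block
and leaves that block empty. These blocks are cut consecutively from
pages used for nothing else, with separate pages for each block size.
For a guard on a tree of height $h$, these pages amount to at most $\eps
m/4$ cells plus $h$ whole pages.

\begin{lemma}\label{le:double}
Let $h\leq2^{k-1}$, $T+\Delta\leq k^3\theta$, and $h\leq D\leq2^{3k^2}$.
From a $(T,\eps,D)$-packer of height $h$ one can construct a
$(T+\Delta,3\eps,4D)$-packer of height $2h$.
\end{lemma}

\begin{proof}
Call the nodes of height at most $h$ {\em lower} and the others {\em
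upper}. An upper node $x$ is {\em heavy} if it is the root or
$m(x)\geq b^{h+1}$. There are at most $hm(v)/b^{h+1}$ proper heavy nodes
under any node $v$.

Each heavy node $x$ runs a copy $A_x$ of the given packer on the lower
nodes under $x$, joined by a new root. An item goes to $A_x$ for the
lowest $x$ over it that was heavy before its arrival. If it arrives at
an upper node, it is treated as arriving at the root of $A_x$.

One further copy $B$ runs on the upper nodes. Each cell of $B$ consists
of $b^h$ actual cells. When $A_x$ opens a page, we send $B$ an item at
$x$, called a {\em token}, and use the cell in which $B$ stores the token
as that page. If $A_x$ opens several pages in a turn, we send the tokens
one at a time, beginning with the page of the current item if that page
is new. If $x$ dies in $B$ before all are sent, we omit the remaining
pages and the blocks in them. They contain no items, and $A_x$ is never
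used again.

All other blocks of $B$ and of the $A_x$ are assigned as these packers
direct. We also run the guard on the lower nodes, taking $g(v)$ to be
the depth of the lowest heavy node over $v$. A block of $B$ for $v$
contains pages of $A_x$ only for $x\leq v$. It follows that the rules
for a packer are obeyed.

We have $Dh/b\leq\eps/4$. By (P3) and the bound on heavy nodes, the
pages of all the $A_x$ have at most $\frac54\eps m+Db^h$ empty cells, and
so at most $\frac54m+Db^h$ cells. In particular, $B$ receives at most
$N$ tokens.

(P1) If $v$ is a live proper upper node, all but $b^{h+1}\leq\rho(v)$ of
the items under it lie in pages whose tokens are under $v$. By (P1) for
$B$, $m(v)<(T+1)\rho(v)$. If $v$ is lower, the items under it with any
one label all went to the same $A_x$, and no label exceeds $g(v)$. So
Lemma \ref{le:guard}(b) applies.

(P2) For lower $v$, add the bounds for the $A_x$ and for the guard. Let
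$v$ be a proper upper node. Consider the empty cells in pages of $A_x$
with $x\leq v$, together with the empty cells in blocks that the other
$A_x$ assign to nodes under $v$. By (P2) and (P3) there are at most
$$\eps m(v)+Db^h\cdot hm(v)/b^{h+1}\leq\tfrac54\eps m(v)$$
of them. Hence the pages with tokens under $v$ have at most
$\frac54m(v)$ cells. By (P2) for $B$, the cells of $B$ that lie in blocks
under $v$ and hold no token account for at most $\frac54\eps m(v)$ actual
cells. Every other empty cell of a block under $v$ belongs to the guard,
which contributes at most $\frac14\eps m(v)$.

(P3) The $A_x$, $B$, and the guard leave at most
$$\Big(\tfrac54\eps m+Db^h\Big)
+\Big(\eps\big(\tfrac54m+Db^h\big)+Db^{2h}\Big)
+\Big(\tfrac14\eps m+hb^{2h}\Big)\leq3\eps m+4Db^{2h}$$
cells empty.
\end{proof}

The next construction treats the blocks of a given packer as tentative.
It confirms one only after later items have filled it. Once a block is
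confirmed, no more items arrive under its node, so few items arrive under
tentative blocks at all.

\begin{lemma}\label{le:clean}
Let $h\leq2^k$, $T+\Delta\leq k^3\theta$, and $h\leq D$. From a
$(T,3\eps,D)$-packer of height $h$ one can construct a
$(T+\Delta,\eps,2^{2k+3}D)$-packer of height $h$.
\end{lemma}

\begin{proof}
Put $\omega=3\eps$, $\kappa=1+T/\theta\leq k^3$, and
$\eta=\kappa\omega$. Then $\eta\leq\eta\kappa\leq3/k<1/4$. Let
$G=4^k+1$ and $E=\lceil GDb^h/\omega\rceil$. Divide the items into
consecutive {\em epochs}. An epoch that begins after $m'$ items consists
of $\max(E,\lfloor m'/10\rfloor)$ items. The epoch lengths are
nondecreasing, and the first $N$ items occupy $O(4^k)$ epochs.

In each epoch we simulate fresh copies $A_0,A_1,\ldots$ of the given
packer, each on its own pages, and abandon the earlier copies. A copy
acts only when it receives an item. Its pages are actually opened and
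its items are actually stored, but its blocks are tentative. At the end
of each turn we actually assign every block of a current copy that has no
empty cell and holds only items that arrived under its node.

Let $\gamma(v)$ be the least $j$ such that $v$ is live in all of
$A_j,A_{j+1},\ldots$. An item arriving at $x$ has {\em generation}
$j=\gamma(x)$. It is offered a cell as follows.
\begin{itemize}
\item If $j=0$, it is offered an empty cell in a page of an abandoned
copy, if there is one.
\item If $j\geq1$, then $x$ is dead in $A_{j-1}$. Let $y$ be the highest
node over $x$ with a block in $A_{j-1}$. The item is offered an empty
cell of such a block of $y$.
\end{itemize}
An item stored in the offered cell is {\em diverted}. A proper node $u$
is {\em $j$-saturated} if $\theta\rho(u)$ items of generation $j$ under
$u$ have been diverted in this epoch. We divert the item if it is
offered a cell and is under no $j$-saturated node. Otherwise we give it
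to $A_j$, in which $x$ is live. We also run the guard. The clock of $v$
is the pair consisting of the epoch number and $\gamma(v)$, ordered
lexicographically. We check below that $2^q$ values suffice.

{\em The algorithm is legal.} A cell in a block of $y$ in $A_{j-1}$ is
never used by $A_{j-1}$ in a later turn, since that copy receives no more
items under $y$. So diverted items do not interfere with the
simulations.

The offer for $j\geq1$ can always be made. An item diverted earlier into
the chosen block of $y$ was offered a cell in an intersecting block of
$A_{j-1}$, belonging to a node $y'$ over that item. Then $y'$ is
comparable with $y$, and $y'\leq y$ by the choice of $y$. Thus the chosen
block holds only items under $y$. If it had no empty cell, it would
already have been assigned, and $x$ would be dead.

Assigned blocks of the copies are full and hold only items under their
nodes. Two of them can therefore meet only if their nodes are
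comparable.

{\em The generations shrink.} Let $m_j(v)$ be the number of items of
generation $j$ under $v$ in the current epoch, and let $f_j(v)$ be the
number of these that were diverted. For proper $v$,
\begin{equation}\label{eq:cap}
m_j(v)\leq(T+\theta)\rho(v)=\kappa\theta\rho(v).
\end{equation}
Suppose that all these items were offered cells and that no node over $v$
is $j$-saturated. Those that were not diverted lie under maximal
$j$-saturated nodes $u\leq v$. Each such $u$ accounts for at most
$T\rho(u)$ of them and for exactly $\theta\rho(u)$ diverted items. So in
this situation
\begin{equation}\label{eq:divert}
m_j(v)\leq\kappa f_j(v).
\end{equation}

Let $v$ be live in $A_j$. The diverted items of generation $j+1$ under
$v$ occupy cells that $A_j$ regards as empty, in blocks of nodes under
$v$. By (P2), $f_{j+1}(v)$ is at most $\omega$ times the number of items
under $v$ given to $A_j$. (For the root, sum (P2) over its children.)
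For proper $v$ this is at most $\omega T\rho(v)<\theta\rho(v)$. The nodes
over $v$ are also live in $A_j$, so none of them is $(j+1)$-saturated.
Now \eqref{eq:divert} gives
\begin{equation}\label{eq:decay}
m_{j+1}(v)\leq\eta\,m_j(v)\quad\text{whenever $v$ is live in $A_j$.}
\end{equation}
At the root, this shows that at least half of the items of the epoch have
generation 0, and that only generations less than $G$ occur. Hence
$\gamma(v)\leq G$, and $O(16^k)\leq2^q$ clock values suffice.

(P1) By \eqref{eq:cap} and \eqref{eq:decay}, the number of items under a
proper node $v$ whose labels exceed its clock is at most
$$\sum_{j>\gamma(v)}m_j(v)\leq2\eta\kappa\theta\rho(v)<\theta\rho(v).$$
Lemma \ref{le:guard}(b) applies with $T+\theta$ in place of $T$.

(P2) The only assigned blocks with empty cells are those of the guard.

(P3) The copies of an epoch with $L$ items leave at most $\omega L+GDb^h$
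cells empty. We claim that these cells are all filled by the end of the
next epoch. Let that epoch have length $L'$. By induction, when it
begins the abandoned pages have at most $\omega L+GDb^h\leq2\omega L'$
empty cells. If one remains at its end, then every item of generation 0
was offered a cell. By \eqref{eq:divert} at the root, there were at most
$2\eta L'<L'/2$ such items, a contradiction.

Thus only the current and preceding epochs contribute empty cells. Each
has at most $E+m/10$ items, and $\omega E\leq2GDb^h$. Including the
guard, the number of empty cells is at most
$$\omega m/5+6GDb^h+\eps m/4+hb^h\leq\eps m+2^{2k+3}Db^h.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:packer}]
At height 1, store the items consecutively, and give a proper node $v$ a
new empty page as its block when $m(v)$ reaches $\theta b$. This is a
$(\theta,\eps,1)$-packer. Apply Lemma \ref{le:double} followed by Lemma
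\ref{le:clean}, $k$ times. The threshold never exceeds
$\theta+2k\Delta\leq k^3\theta=k^{17}$. The parameter $D$ is always at
least the height and at most $2^{(2k+5)k}\leq2^{3k^2}$.
\end{proof}

\section{The Strength of Monotone Programs}

\begin{theorem}\label{th:upper}
For every computable $f:\{0,1\}^*\to\N$ there is a constant $c$ with the
following property. If $f(x)\geq c$ and
$$\KM(x)\leq f(x)-22\log\log f(x),$$
then $x$ has a prefix $y$ with $f(y)\geq f(x)/2$ and $\Km(y)\leq f(y)+c$.
\end{theorem}

\begin{proof}
Let $k$ be large, let $\ell=4k^2$, and let $0\leq j<\ell$. Let $W_{k,j}$
consist of the strings $x$ such that $f(x)<2^k$ and
$f(x)=2^{k-1}+j+\ell\,i(x)$ for some $i(x)\in\N$. Call $x\in W_{k,j}$ a
{\em record} if $f(x)>f(y)$ for every proper prefix $y\in W_{k,j}$ of
$x$. (The restriction to records follows \cite[Section 3]{HHSY}.)

Identify strings with natural numbers. We map each record $x$ to a node
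$\pi(x)$ of depth $i(x)+1$ in the tree of height $2^k$. Start from
$\pi(x')$, where $x'$ is the longest record that is a proper prefix of
$x$, or from the root if there is none. Append copies of the number $x$
until the required depth is reached. With $P=2^{k-1}+j+\ell2^k$ we have
$\rho(\pi(x))=2^{P-f(x)}$.

If $v$ is a proper node over $\pi(x)$, its last entry is a record
$\str(v)\prefix x$, and $\rho(v)\geq2^{P-f(\str(v))}$. If two such nodes
are comparable, so are their strings.

Run the packer of Theorem \ref{th:packer}. Enumerate the records $x$
with $\M(x)>k^{21}2^{-f(x)}$. When one appears, send items to $\pi(x)$
until that node is dead. At any time, the minimal records enumerated so
far are pairwise incomparable, and all items lie under their nodes.
Summing over these records gives
$$m\leq k^{17}\sum_x2^{P-f(x)}\leq k^{-4}2^P\sum_x\M(x)\leq k^{-4}2^P.$$
Since $P\leq4^k$, the number of items never reaches $N$. By (P3), the
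open pages have at most
$$2k^{-4}2^P+2^{3k^2}2^{\ell2^k}\leq3k^{-4}2^P$$
cells.

Do this for all $j$ and all $k\geq k_0$, where $k_0$ is a large constant.
For each page opened, request a string of length $2^{k-1}+j$. This gives
weight $2^{-P}$ to each cell, so the requests have total weight at most
$\sum_{k\geq k_0}4k^2\cdot3k^{-4}\leq1$. The Kraft--Chaitin theorem
supplies pairwise incomparable strings for all the pages. Identify the
cells of a page, in order, with the extensions of its string to length
$P$. A block of $v$ is then the set of cells that extend a string $p$ of
length $P-\log\rho(v)$.

By (P2), a node $v$ that receives a block has an item under it. Hence
$\str(v)$ is defined, and $|p|\leq f(\str(v))$. Enumerate the pair
$(p,\str(v))$. Comparable strings $p$ name intersecting blocks of the
same packer, whose nodes are comparable. So these pairs form a monotone
machine, and $\Km(\str(v))\leq f(\str(v))+O(1)$ for every node $v$ that
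receives a block.

Let $x$ satisfy the hypothesis with $c\geq2^{k_0}$. Then $x\in W_{k,j}$
for some $k\geq k_0$ and some $j$, and
$\M(x)\geq(k-1)^{22}2^{-f(x)}>k^{21}2^{-f(x)}$. Among the prefixes of $x$
in $W_{k,j}$, let $z$ be the shortest at which $f$ is largest. It is a
record, $f(z)\geq f(x)$, and $\M(z)\geq\M(x)$. So $z$ is enumerated, and
some node $v$ over $\pi(z)$ receives a block. The string $y=\str(v)$ is a
prefix of $x$ with $f(y)\geq2^{k-1}>f(x)/2$.
\end{proof}

\begin{remark}
In the machine just constructed, $p$ determines its output, and
extending $p$ can only extend the output. The machine is therefore a
process in the sense of Schnorr \cite{Schnorr}, and Theorem
\ref{th:upper} also holds for process complexity.
\end{remark}

A converse to Theorem \ref{th:lower} follows.

\begin{corollary}\label{co:gales}
Let $s\in(0,1)$ be computable and let $d$ be a constructive
$s$-supergale. If $d(\Sn)\geq(\log n)^{24}$ for infinitely many $n$,
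then
$$\Km(\Sn)\leq sn-\log\log n+O(1)\quad\text{for infinitely many $n$.}$$
\end{corollary}

\begin{proof}
Choose a computable $f:\{0,1\}^*\to\N$ with
$f(w)=s|w|-\log\log|w|+O(1)$ for $|w|\geq2$. By \eqref{eq:KM},
infinitely many prefixes $x$ of $S$ satisfy the hypothesis of Theorem
\ref{th:upper}. The resulting prefixes $y$ have $f(y)\geq f(x)/2$, so
there are infinitely many of them.
\end{proof}

Together, the two theorems locate the scale at which the lower growth
rates of $\Km$ and $\KM$ begin to differ.

\begin{corollary}\label{co:scale}
Let $s\in(0,1)$ and $g:\N\to(0,\infty)$ be computable, with
$g(n)\to\infty$ and $g(n)=o(n)$. The equality
$$\liminf_{n\to\infty}\frac{\Km(\Sn)-sn}{g(n)}
=\liminf_{n\to\infty}\frac{\KM(\Sn)-sn}{g(n)}$$
holds for all $S\in\C$ if $g(n)/\log\log n\to\infty$, and fails for some
$S\in\C$ if $g(n)=O(\log\log n)$.
\end{corollary}

\begin{proof}
The left side is always at least the right side. Suppose that
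$g(n)/\log\log n\to\infty$, and let $t$ be a rational number greater than
the right side. Choose a computable $f:\{0,1\}^*\to\N$ with
$f(w)=s|w|+tg(|w|)+O(1)$. Infinitely many prefixes of $S$ satisfy the
hypothesis of Theorem \ref{th:upper}, so infinitely many prefixes $y$
have $\Km(y)\leq f(y)+O(1)$. The left side is thus at most $t$.

If $g(n)=O(\log\log n)$, take $S$ from Theorem \ref{th:lower}. The left
side is nonnegative, and the right side is negative by \eqref{eq:KM}.
\end{proof}

Two questions are not settled by these arguments.
\begin{enumerate}
\item Consider the exponents $a$ for which capital $(\log n)^a$, reached
infinitely often by a constructive $s$-supergale, forces $\Km(\Sn)-sn$ to
be unbounded below. Their infimum lies between $1-s$ and $24$. What is
it, and does it depend on $s$?
\item Corollary \ref{co:scale} concerns lower limits, which correspond to
Hausdorff dimension. At what scale do the upper limits, which correspond
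to packing dimension, begin to differ?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BS}
J.~L. Bentley and J.~B. Saxe.
\newblock Decomposable searching problems I: Static-to-dynamic
transformation.
\newblock {\em Journal of Algorithms}, 1:301--358, 1980.

\bibitem{CST}
C.~S. Calude, L.~Staiger, and S.~A. Terwijn.
\newblock On partial randomness.
\newblock {\em Annals of Pure and Applied Logic}, 138:20--30, 2006.

\bibitem{Day}
A.~R. Day.
\newblock Increasing the gap between descriptional complexity and
algorithmic probability.
\newblock {\em Transactions of the American Mathematical Society},
363:5577--5604, 2011.

\bibitem{Fenner}
S.~A. Fenner.
\newblock Gales and supergales are equivalent for defining constructive
Hausdorff dimension.
\newblock arXiv:cs/0208044, 2002.

\bibitem{Gacs}
P.~G\'acs.
\newblock On the relation between descriptional complexity and
algorithmic probability.
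\newblock {\em Theoretical Computer Science}, 22:71--93, 1983.

\bibitem{HHSY}
K.~Higuchi, W.~M.~P. Hudelson, S.~G. Simpson, and K.~Yokoyama.
\newblock Propagation of partial randomness.
\newblock {\em Annals of Pure and Applied Logic}, 165:742--758, 2014.

\bibitem{Hitchcock}
J.~M. Hitchcock.
\newblock Gales suffice for constructive dimension.
\newblock {\em Information Processing Letters}, 86:9--12, 2003.
\newblock arXiv:cs/0208043.

\bibitem{Levin}
L.~A. Levin.
\newblock On the notion of a random sequence.
\newblock {\em Soviet Mathematics Doklady}, 14:1413--1416, 1973.

\bibitem{Lutz}
J.~H. Lutz.
\newblock The dimensions of individual strings and sequences.
\newblock {\em Information and Computation}, 187:49--79, 2003.

\bibitem{Mayordomo}
E.~Mayordomo.
\newblock A Kolmogorov complexity characterization of constructive
Hausdorff dimension.
\newblock {\em Information Processing Letters}, 84:1--3, 2002.

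\bibitem{Reimann}
J.~Reimann.
\newblock Effectively closed sets of measures and randomness.
\newblock {\em Annals of Pure and Applied Logic}, 156:170--182, 2008.

\bibitem{RS}
J.~Reimann and F.~Stephan.
\newblock On hierarchies of randomness tests.
\newblock In {\em Mathematical Logic in Asia}, pages 215--232. World
Scientific, 2006.

\bibitem{Schnorr}
C.~P. Schnorr.
\newblock Process complexity and effective random tests.
\newblock {\em Journal of Computer and System Sciences}, 7:376--388, 1973.

\bibitem{SUV}
A.~Shen, V.~A. Uspensky, and N.~Vereshchagin.
\newblock {\em Kolmogorov Complexity and Algorithmic Randomness}.
\newblock American Mathematical Society, 2017.

\bibitem{ZL}
A.~K. Zvonkin and L.~A. Levin.
\newblock The complexity of finite objects and the development of the
concepts of information and randomness by means of the theory of
algorithms.
\newblock {\em Russian Mathematical Surveys}, 25:83--124, 1970.

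\end{thebibliography}

\end{document}
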